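# Generalization Bounds without Moment Conditions for Minimum Volume Sets of Recurrent Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the empirical process of a regenerative Markov chain, indexed by an arbitrary countable class of sets, is dominated by that of a Poisson sample from the invariant measure. The sample size is divided by the number $M$ of visits that one cycle can pay to one set, and capping the visits at $M$ makes the upper bound valid for every recurrent chain. The inequality is sharp, and the cycle length $\tau$ does not appear in it. It yields generalization bounds for minimum volume sets with no moment or entropy condition, null recurrent chains included, as well as a uniform central limit theorem. For VC classes with bounded visits we determine the minimax rate for every tail of $\tau$. The square-root rate in the number of cycles holds if and only if $\int_1^\infty\sqrt{\mathbb P(\log\tau>s)/s}\,ds<\infty$.

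## Preliminaries

Learning from a Markov trajectory is usually analysed by cutting the path into independent cycles. Bertail, Ciołek and Clémençon [4] used this method to carry the bounds of [19] for minimum volume sets (MV-sets) over to Harris chains. They obtained the rate $n^{-(p-2)/(4p)}$ for classes with polynomial covering numbers when the cycle length has a moment of order $p$. Moments of the cycle length also govern the uniform limit theorems of [11], the maximal inequalities of [1] and [5], and the recent bounds of [3] and [9]. Larger classes are treated in [6] under mixing and bracketing conditions. These bounds give nothing when the mean cycle length is infinite and the class covers the state space. For such null recurrent chains, the available theory mainly concerns kernel estimators at a point or on bounded regions [10], [7].

The purpose of this paper is to show that what matters is how often a cycle visits *one* candidate set, however long the cycle is. Theorem 1 compares the chain with independent sampling on that basis. Theorems 2, 3 and 5 derive learning bounds from it. Theorem 4 measures exactly the remaining, logarithmic, influence of the cycle length for VC classes.

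Several ideas have precedents. McDiarmid's percolation theorem [13] shows that independence is extremal when each set meets each dependent group at most once, which is close to our case $M=1$. Comparing suprema through Lévy measures is the subject of [18]. A logarithm of the group size appears in multi-instance learning [17], and our lower bound adapts the second moment method for paths planted in trees [2].

### Background on Markov chain theory

Let $X=(X_i)_{i\ge0}$ be a Harris recurrent chain with kernel $\Pi$ on a countably generated space $(E,\mathcal E)$, see [14]. Positive recurrence is not assumed.

**Definition 1.** *An atom is an accessible set $A$ on which $\Pi(x,\cdot)$ does not depend on $x$. A chain with an atom is called regenerative.*

Until Theorem 5 the chain is regenerative and starts in $A$. For another initial law, one discards the path before the first visit to $A$. Let $0=\tau_A(0)<\tau_A(1)<\cdots$ be the visits to $A$. We identify the $j$-th cycle with the counting measure
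$$B_j=\sum_{\tau_A(j-1)<i\le\tau_A(j)}\delta_{X_i},$$
of length $\tau_j=B_j(E)$. The cycles are i.i.d., and we write $B=B_1$, $\tau=\tau_1$. The measure $\mu=\mathbb E B$ is the $\sigma$-finite invariant measure with $\mu(A)=1$. It is infinite exactly when the chain is null recurrent.

Let $l_n$ be the number of cycles completed by time $n$, and put $m_n=n/\mathbb E[\tau\wedge n]$. For every integer $m\ge1$,
$$\mathbb P(l_n<m)\le m/m_n,\qquad \mathbb E[l_n+1]\le 2m_n. \tag{1}$$
The first bound is Markov's inequality for $\sum_{j\le m}\tau_j\wedge n$. The second is Wald's identity for $\sum_{j\le l_n+1}\tau_j\wedge n\le2n$.

An integrable convex function of the average of $k$ i.i.d. variables is a reverse submartingale in $k$. Doob's inequalities therefore bound its supremum over $k\ge m$ in terms of its value at $m$. Together with (1), this lets us pass from a fixed number of cycles to $l_n$.

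### Minimum Volume Set Estimation

Let $\lambda$ be a $\sigma$-finite reference measure. An MV-set of level $\alpha>0$ minimizes $\lambda(\Omega)$ subject to $\mu(\Omega)\ge\alpha$, see [16]. Changing the normalization of $\mu$ only relabels these sets.

Throughout, $\mathcal G$ is a countable class of sets of finite $\mu$-measure, and $\|\cdot\|_{\mathcal G}$ is the supremum norm over $\mathcal G$. For $M\ge1$ define
$$\widehat\mu_m(\Omega)=\frac1m\sum_{j\le m}B_j(\Omega),\qquad \widehat\mu^M_m(\Omega)=\frac1m\sum_{j\le m}\big(B_j(\Omega)\wedge M\big),$$
both being zero for $m=0$. Given a tolerance $\psi$, we consider the problem
$$\min_{\Omega\in\mathcal G}\lambda(\Omega)\quad\text{subject to}\quad\widehat\mu^M_{l_n}(\Omega)\ge\alpha-\psi. \tag{2}$$
Without the cap $M$, this is the MV-ERM method of [19] and [4], applied to complete cycles in our normalization.

Uncapped frequencies need not converge uniformly. Put
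$$W=\sup_{\Omega\in\mathcal G}B(\Omega).$$
If $\mathbb EW=\infty$, the Borel–Cantelli lemma gives $\limsup_m\|\widehat\mu_m\|_{\mathcal G}=\infty$ almost surely. This happens for singletons and simple random walk on $\mathbb Z$. A cycle reaches $j$ with probability $1/(2j)$ and then visits it a geometric number of times with mean $2j$, so $\mathbb P(W\ge j)$ is at least of order $1/j$.

## Main Results

For a measure $\rho$, let $N_t^\rho$ be a Poisson random measure with intensity $t\rho$. When $\rho$ is finite, this is an i.i.d. sample of Poisson size. The comparison with $N_t^\rho$ rests on a deterministic inequality.

**Lemma 1.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex and nondecreasing, and put $\Phi(z)=\varphi(\max_j z_j)$ on $\mathbb R^J$, with $J$ finite. Let $B$ be a finite counting measure and $f=(f_j):E\to\mathbb R^J$. Suppose that either*

*(i) $f_j=\mathbb I_{\Omega_j}$, $y_j=B(\Omega_j)\wedge M$ and $w=M$; or*

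*(ii) $B(f_j\ne0)\le M$ for all $j$, $y_j=B(f_j)$ and $w=2M$.*

*Then, for all $z\in\mathbb R^J$,*
$$\Phi(z+y)-\Phi(z)\le\frac1w\int\big[\Phi(z+wf(x))-\Phi(z)\big]\,B(dx). \tag{3}$$

*Proof of Lemma 1.* Let $j_0$ maximize $z_j$ and let $j_1$ maximize $z_j+y_j$.

(i) Put $s=y_{j_1}/M\in[0,1]$. By convexity, and since $\varphi(z_{j_1})\le\Phi(z)$,
$$\Phi(z+y)-\Phi(z)\le s\big[\varphi(z_{j_1}+M)-\Phi(z)\big]_+ .$$
The integrand in (3) is nonnegative everywhere. On $\Omega_{j_1}$ it is at least $[\varphi(z_{j_1}+M)-\Phi(z)]_+$. Since $B(\Omega_{j_1})/M\ge s$, (3) follows.

(ii) The convex function $\widetilde\Phi(u)=\varphi(u_{j_0}\vee u_{j_1})$ is at most $\Phi$, with equality at $z$ and at $z+y$. The set $U=\{f_{j_0}\ne0\}\cup\{f_{j_1}\ne0\}$ has $B(U)\le w$. In the coordinates $j_0$ and $j_1$,
$$z+y=\Big(1-\frac{B(U)}w\Big)z+\frac1w\int_U\big(z+wf(x)\big)B(dx).$$
Jensen's inequality gives (3) for $\widetilde\Phi$, with the integral restricted to $U$. That integrand vanishes outside $U$, so we may integrate over $E$ and then replace $\widetilde\Phi$ by $\Phi$. □

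We state the main theorem for general i.i.d. counting measures, because we shall also apply it to parts of cycles.

**Theorem 1.** *Let $B_1,B_2,\dots$ be i.i.d. finite counting measures with $\sigma$-finite mean $\rho$, and let $L$ be an independent Poisson variable of mean $m$. Let $\varphi$ be convex and nondecreasing, and let $a$ be any real function on the index class.*

*(i) For every countable class $\mathcal G$ of sets of finite $\rho$-measure and every $M\ge1$,*
$$\mathbb E\varphi\Big(\sup_{\Omega\in\mathcal G}\Big\{\sum_{j\le L}\big(B_j(\Omega)\wedge M\big)-a(\Omega)\Big\}\Big)\le\mathbb E\varphi\Big(\sup_{\Omega\in\mathcal G}\big\{MN^\rho_{m/M}(\Omega)-a(\Omega)\big\}\Big). \tag{4}$$

*(ii) If $\mathcal F\subset L_1(\rho)$ is countable and $B_1(f\ne0)\le M$ almost surely for all $f\in\mathcal F$, then*
$$\mathbb E\varphi\Big(\sup_{f\in\mathcal F}\Big\{\sum_{j\le L}B_j(f)-a(f)\Big\}\Big)\le\mathbb E\varphi\Big(\sup_{f\in\mathcal F}\big\{2MN^\rho_{m/(2M)}(f)-a(f)\big\}\Big). \tag{5}$$

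**Remark 1.** Inequality (4) cannot be improved. Suppose that, outside the atom, a cycle is either empty or consists of one random point repeated $M$ times. Then (4) is an equality for every class of sets avoiding the atom, every $a$ and every $\varphi$.

*Proof of Theorem 1.* Assume first that the class is finite and $\varphi$ is Lipschitz. With the notation of Lemma 1, let $U_s$ be a compound Poisson process of rate one whose jumps are distributed as $y=y(B_1)$. Let $V_s$ be an independent compound Poisson process that jumps by $wf(x)$ at rate $\rho(dx)/w$. Both Lévy measures are finite and have finite first moments.

Put $Z_s=U_s+V_{m-s}-a$. Then $s\mapsto\mathbb E\Phi(Z_s)$ is differentiable with derivative $\mathbb E\Gamma(Z_s)$, where
$$\Gamma(z)=\mathbb E\big[\Phi(z+y(B_1))-\Phi(z)\big]-\frac1w\int\big[\Phi(z+wf(x))-\Phi(z)\big]\rho(dx).$$
Taking expectations in (3) shows that $\Gamma\le0$. Hence $\mathbb E\Phi(Z_m)\le\mathbb E\Phi(Z_0)$, which is the claim.

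In general, exhaust the class by finite subclasses, and approximate $\varphi$ from below by maxima of finitely many supporting lines. Monotone convergence applies on both sides. □

We record two consequences for a fixed integer number $m$ of cycles. We have $\mathbb P(L\ge m)\ge1/2$, and the summands in (4) are nonnegative. Hence, for $\varphi\ge0$ and $t=m/M$,
$$\mathbb E\varphi\Big(\sup_\Omega\big\{\widehat\mu^M_m(\Omega)-\rho(\Omega)\big\}\Big)\le2\,\mathbb E\varphi\Big(\sup_\Omega\big\{N_t^\rho(\Omega)/t-\rho(\Omega)\big\}\Big). \tag{6}$$
Under the hypothesis of (ii), with $t=m/(2M)$,
$$\mathbb E\Big\|\sum_{j\le m}(B_j-\rho)\Big\|_{\mathcal F}\le8M\,\mathbb E\|N_t^\rho-t\rho\|_{\mathcal F}. \tag{7}$$
Indeed, the left side is nondecreasing in $m$, so it is at most $2\mathbb E\|\sum_{j\le L}(B_j-\rho)\|_{\mathcal F}$. Since $(L-m)\rho$ is the conditional mean of $\sum_{j\le L}B_j-m\rho$ given $L$, this is at most $4\mathbb E\|\sum_{j\le L}B_j-m\rho\|_{\mathcal F}$. Now apply (5) to $\mathcal F\cup(-\mathcal F)$.

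We turn to MV-sets. Let $\mu^{(n)}=\mathbb E[B\,\mathbb I\{\tau\le n\}]$. This measure is at most $\mu$ and has total mass at most $n$.

**Theorem 2.** *Let $X$ be any recurrent regenerative chain. Fix integers $n,m\ge1$, a cap $M\ge1$, $\delta\in(0,1)$, and $\Omega^*\in\mathcal G$ with $\mu(\Omega^*)\ge\alpha$. Let $\rho$ be either $\mu$ or $\mu^{(n)}$, put $t=m/M$, and define*
$$D=\sup_{\Omega\in\mathcal G}\big\{N_t^\rho(\Omega)/t-\rho(\Omega)\big\},\qquad\varepsilon=\inf_{x\in\mathbb R}\Big\{x+\frac2\delta\,\mathbb E(D-x)_+\Big\}.$$
*Suppose that*
$$\psi\ge\mathbb E\big(B(\Omega^*)-M\big)_++\sqrt{\frac{2\,\mathbb E[(B(\Omega^*)\wedge M)^2]\log(1/\delta)}m}. \tag{8}$$
*Then, with probability at least $1-2\delta-m/m_n$, every solution $\widehat\Omega_n$ of (2) satisfies*
$$\lambda(\widehat\Omega_n)\le\lambda(\Omega^*)\qquad\text{and}\qquad\mu(\widehat\Omega_n)\ge\alpha-\psi-\varepsilon.$$

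**Remark 2.** The class enters only through $\varepsilon$, which is an error for independent sampling. We always have $\varepsilon\le2\mathbb ED_+/\delta$. If $\mathbb P(D>x_0+u)\le e^{-u/s}$ for all $u>0$, then $\varepsilon\le x_0+s(1+\log(2/\delta))$. The tolerance (8) involves only the visits to the single set $\Omega^*$. When these have a geometric tail, a cap of order $\log m$ gives $\psi$ of order $m^{-1/2}$, whatever the chain does elsewhere.

*Proof of Theorem 2.* If $\rho=\mu^{(n)}$, replace each cycle longer than $n$ by the zero measure in this paragraph. This does not alter the first $l_n$ cycles. Put $D_k=\sup_\Omega\{\widehat\mu_k^M(\Omega)-\rho(\Omega)\}$. Doob's inequality and (6) give, for $y>x$,
$$\mathbb P\Big(\sup_{k\ge m}D_k>y\Big)\le\frac{2\,\mathbb E(D-x)_+}{y-x}.$$
Thus $\sup_{k\ge m}D_k\le\varepsilon$ with probability at least $1-\delta$.

Next let $Y=B(\Omega^*)\wedge M$. Since $Y\ge0$, we have $\mathbb Ee^{-uY}\le\exp(-u\mathbb EY+u^2\mathbb EY^2/2)$ for $u>0$. Doob's inequality yields
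$$\mathbb P\Big(\inf_{k\ge m}\widehat\mu_k^M(\Omega^*)<\mathbb EY-s\Big)\le\exp\Big(-\frac{ms^2}{2\mathbb EY^2}\Big).$$
By (8) and (1), with the stated probability we have $l_n\ge m$ and
$$\widehat\mu^M_{l_n}(\Omega^*)\ge\mu(\Omega^*)-\psi,\qquad\widehat\mu^M_{l_n}(\Omega)\le\mu(\Omega)+\varepsilon\quad\text{for all }\Omega\in\mathcal G. \tag{9}$$
The first inequality makes $\Omega^*$ feasible in (2). The second gives the bound on the mass. □

The cap can be dropped when the chain does not linger in any candidate set. Let $\sigma_A=\inf\{i\ge0:X_i\in A\}$ and
$$R=\sup_{\Omega\in\mathcal G:\,X_0\in\Omega}\#\{0\le i\le\sigma_A:X_i\in\Omega\},\qquad h(j)=\sup_x\mathbb P_x(R\ge j),$$
with $R=0$ if no set contains $X_0$.

**Assumption 1.** *$H=\sum_{k\ge0}\sqrt{2^kh(2^k)}$ is finite.*

This holds if $\sup_x\mathbb E_xR^p<\infty$ for some $p>1$. Put $\Psi(t)=\mathbb E\|N^\mu_t-t\mu\|_{\mathcal G}$. Let $\Psi_\zeta(t)$ be the same quantity for the class
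$$\mathcal F_\zeta=\{\mathbb I_\Omega-\mathbb I_{\Omega'}:\ \Omega,\Omega'\in\mathcal G,\ \mu(\Omega\triangle\Omega')\le\zeta\}.$$

**Theorem 3.** *Suppose that Assumption 1 holds. Suppose also that, for some $\kappa\in[1/2,1)$, $\mathbb EW^{1/\kappa}<\infty$ and $\Psi(t)\le c(1+t^\kappa)$ for all $t>0$. Then*
$$\mathbb E\|\widehat\mu_m-\mu\|_{\mathcal G}\le\big(8cH+32c+2\mathbb EW^{1/\kappa}\big)\,m^{\kappa-1}. \tag{10}$$
*Suppose in addition that $\kappa=1/2$, that $\mathcal G$ is totally bounded for $\mu(\Omega\triangle\Omega')$, and that the Poisson process is asymptotically equicontinuous:*
$$\lim_{\zeta\to0}\limsup_{t\to\infty}\Psi_\zeta(t)/\sqrt t=0.$$
*Then $\sqrt m(\widehat\mu_m-\mu)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight Gaussian process.*

*Proof of Theorem 3.* Give each time $i$ of a cycle a rank, namely $R$ evaluated on the path shifted by $i$. Let $B^{[k]}$ consist of the points with rank in $[2^k,2^{k+1})$, and put $h_k=h(2^k)$.

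By the Markov property, $\mathbb EB^{[k]}\le h_k\mu$. If $B^{[k]}$ has $s$ points in $\Omega$, the earliest has rank at least $s$, so $s<2^{k+1}$. The points of rank at least $2^K$ contribute at most $W\mathbb I\{W\ge2^K\}$ to any set.

By Jensen's inequality, the expected norm of a centered Poisson measure increases with its intensity. Applying (7) to each $B^{[k]}$ therefore gives
$$m\,\mathbb E\|\widehat\mu_m-\mu\|_{\mathcal G}\le\sum_{k<K}2^{k+4}\,\Psi\big(mh_k2^{-k-2}\big)+2m\,\mathbb E\big[W\mathbb I\{W\ge2^K\}\big]. \tag{11}$$
Take $m^\kappa\le2^K<2m^\kappa$ and use $(h_k2^{-k-2})^\kappa\le(h_k2^{-k-2})^{1/2}$. This proves (10).

For $\mathcal F_\zeta$ the same argument gives (11) with summands $2^{k+5}\Psi_\zeta(mh_k2^{-k-3})$. Divide by $\sqrt m$, fix $u>0$ and $K_0$, and take $u\sqrt m\le2^K<2u\sqrt m$.

The last term tends to zero because $\mathbb EW^2<\infty$. The terms with $k<K_0$ vanish as $m\to\infty$ and then $\zeta\to0$. Since $\Psi_\zeta\le2\Psi$, the remaining terms total at most a constant times $u+\sum_{k\ge K_0}\sqrt{2^kh_k}$, which is arbitrarily small. This proves asymptotic equicontinuity. The finite-dimensional laws converge by the ordinary central limit theorem, and [20, Section 1.5] concludes the proof. □

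**Remark 3.** Familiar null recurrent chains satisfy the conditions on $R$ and $W$. Consider the walk on $\mathbb Z^p$, $p\ge3$, with conductances of order $(1+|x|)^{-\gamma}$, where $p-2<\gamma\le p$. Take $A=\{0\}$ and let $\mathcal G$ consist of sets of bounded diameter.

We use standard electrical estimates [12, Chapter 2]. The resistance from $0$ to distance $r$ is at least of order $r^{\gamma-p+2}$. Hence the walk is null recurrent and $\mathbb P(\tau>T)=O(r^{p-2-\gamma}+r^p/T)$ uniformly in $r$, which gives polynomial decay. The resistance between $0$ and $x$ is $O(|x|^\gamma)$, so the expected number of visits to a site before hitting $0$ is uniformly bounded. By the Markov property, $h$ decays geometrically. So does the tail of $W$, since $\mathbb P(W\ge j)\le\mathbb P(\tau>T)+Th(j)$ for every $T$.

**Remark 4.** In the positive recurrent case, the stationary probability $\pi=\mu/\mathbb E\tau$ is estimated by $\widehat\pi_m=\widehat\mu_m/\widehat\mu_m(E)$, and
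$$\|\widehat\pi_m-\pi\|_{\mathcal G}\le\big(\|\widehat\mu_m-\mu\|_{\mathcal G}+|\widehat\mu_m(E)-\mathbb E\tau|\big)/\mathbb E\tau.$$
Under the hypotheses of Theorem 3, a heavy tail of $\tau$ thus adds only the error of one scalar mean.

Long cycles can still matter indirectly, because they allow $\mu$ to spread over many sets. We now determine by how much.

**Assumption 2.** *The VC dimension of $\mathcal G$ is at most $d$, and $W\le M$ almost surely, where $d$ and $M$ are positive integers.*

Put $T_k=2^{2^{k+4}}$, $q_0=1$ and $q_k=\mathbb P(\tau>MT_k)$ for $k\ge1$. For real $m>0$ let
$$r(m)=\inf_{K\ge0}\Big\{q_K+\sum_{k<K}\sqrt{d\,2^kq_k/m}\Big\}.$$
This function is nonincreasing, $r(m)\ge1\wedge\sqrt{d/m}$, and $r(m/u)\le\sqrt u\,r(m)$ for $u\ge1$. Below, $c$ and $C$ denote positive universal constants.

**Theorem 4.** *(i) Under Assumption 2,*
$$\mathbb E\|\widehat\mu_{l_n}-\mu\|_{\mathcal G}\le CM\,r(m_n).$$
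*Hence, for $\psi=CMr(m_n)/\delta$, with probability at least $1-\delta$ every solution of (2) has mass at least $\alpha-2\psi$ and volume at most $\inf\{\lambda(\Omega):\Omega\in\mathcal G,\ \mu(\Omega)\ge\alpha\}$.*

*(ii) Fix $d$, $M$, $n$ and any law for $\tau$ on the integers larger than $MT_0$. There exist $E,\lambda,\mathcal G,\alpha$ and finitely many chains with this law of $\tau$, each satisfying Assumption 2 and having an MV-set $\Omega^*\in\mathcal G$, with the following property. For every estimator $\widehat\Omega$ based on $X_0,\dots,X_n$, whether or not it takes values in $\mathcal G$, one of these chains satisfies*
$$\mathbb P\Big\{\big(\alpha-\mu(\widehat\Omega)\big)_++\big(\lambda(\widehat\Omega)-\lambda(\Omega^*)\big)_+\ge cM\,r(m_n)\Big\}\ge\frac18.$$

**Remark 5.** We have $r(m)=O(m^{-1/2})$ exactly when $\sum_k\sqrt{2^kq_k}<\infty$, that is, when
$$\int_1^\infty\sqrt{\mathbb P(\log\tau>s)/s}\;ds<\infty.$$
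For fixed $d$ and $M$, the minimax rates are therefore as follows.

| Cycle length | Minimax rate |
|---|---|
| $\mathbb E\tau<\infty$ | $n^{-1/2}$ |
| $\mathbb P(\tau>t)\asymp t^{-\beta}$, $0<\beta<1$ | $n^{-\beta/2}$ |
| $\mathbb P(\tau>t)\asymp1/\log t$, the tail for planar random walk | $\log\log n/\sqrt{\log n}$ |

*Proof of Theorem 4.*

**Upper bound.** The type of a cycle is the number of $k\ge1$ for which its length exceeds $MT_k$. Cycles of type at least $K$ contribute at most $2Mq_K$ to the mean of $Z_m=\|\widehat\mu_m-\mu\|_{\mathcal G}$.

Condition on the first $m$ cycles, and suppose that $\nu\ge1$ of them have type $k$. Let $Q$ be their sum, normalized to a probability measure. Summing over these cycles,
$$\sum_j\big(B_j(\Omega)-B_j(\Omega')\big)^2\le M\sum_jB_j(\Omega\triangle\Omega')\le M^2\nu\,T_{k+1}\,Q(\Omega\triangle\Omega').$$
By [8], $\mathcal G$ is covered by $(C/s)^d$ balls of radius $s\le1$ in $L_1(Q)$. The vectors $(B_j(\Omega))_j$ have norm at most $M\sqrt\nu$, and they are thus covered by $(CT_{k+1}/u^2)^d$ Euclidean balls of radius $uM\sqrt\nu$, for $0<u\le1$.

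Dudley's entropy integral bounds their Rademacher average by $CM\sqrt{\nu d2^k}$. Since $\mathbb E\nu\le mq_k$, symmetrization [20, Sections 2.2–2.3] and summation over $k<K$ give $\mathbb EZ_m\le CMr(m)$.

The bounded differences inequality upgrades this to $\|Z_m\|_{L_3}\le CMr(m)$. By Doob's inequality, $Z_x^*=\sup_{m\ge x}Z_m$ satisfies $\|Z^*_x\|_{L_3}\le CMr(x)$ for $x>0$. Put $x_j=2^{-j}m_n$. When $x_j>1$, (1) gives $\mathbb P(l_n<x_j)\le2^{1-j}$. By Hölder's inequality,
$$\mathbb EZ_{l_n}\le\mathbb EZ^*_{x_0}+\sum_{j:\,x_j>1}2^{2(1-j)/3}\|Z^*_{x_{j+1}}\|_{L_3}+\frac M{m_n}.$$
Since $r(x_{j+1})\le2^{(j+1)/2}r(m_n)$, this proves (i).

**Construction of the chains.** Put $m=\lceil8m_n\rceil$, and let $K$ be the least $k$ with $q_k\le d2^k/m$. The level of a cycle is the minimum of its type and $K$. It has law $p_k=q_k-q_{k+1}$ for $k<K$, and $p_K=q_K$. Set
$$b_k=p_k\wedge\sqrt{d2^kp_k/m},\qquad\beta_k=b_k/(4p_k)\le1/4,$$
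with $\beta_k=0$ if $p_k=0$.

Take a forest with $T_k$ nodes at level $k$ for $0\le k\le K$, in which each node of level $k<K$ has $T_k$ children. The parameter $\theta=(\theta_1,\dots,\theta_d)$ consists of $d$ paths from level $0$ to level $K$.

The states are the integers $0,1,2,\dots$ and the tuples $(i,v,\xi,s)$. Here $1\le i\le d$, $v$ is a node whose level has $p_k>0$, $\xi=\pm1$ and $1\le s\le M$. The atom is $0$, and a cycle runs as follows.

1. Draw $i$ uniformly, and draw a level $k$ with probability $p_k$.
2. Go through the nodes $v$ of level $k$ in a fixed order. At each node draw a sign $\xi$, equal to $+1$ with probability $\frac12+\beta_k\mathbb I\{v\in\theta_i\}$, and visit $(i,v,\xi,1),\dots,(i,v,\xi,M)$.
3. Draw $\ell$ from the prescribed law of $\tau$, conditioned on level $k$. Jump to the integer $\ell-MT_k-1\ge0$ and count down to $0$.

This is a Markov chain whose cycle length has the prescribed law.

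Let $\mathcal G$ consist of the sets $\Omega_\theta=\{(i,v,+1,s):v\in\theta_i\}$. A cycle visits each of them at most $M$ times. If two states with the same $i$ lie in a common set, then every set containing the deeper one contains the other. Such a pair cannot be shattered, so the VC dimension is at most $d$.

Give each tuple of level $k$ the volume $p_k/d$. On the integers, where $\mu$ does not depend on $\theta$, put $\lambda=2\mu$. The density $d\mu/d\lambda$ equals $\frac12+\beta_k$ at the level $k$ states of $\Omega_\theta$, and it is at most $\frac12$ outside $\Omega_\theta$. So $\Omega_\theta$ is an MV-set, with volume $M$ and mass $\alpha=M/2+(M/4)\sum_kb_k$.

Write $\mathcal L(\Omega)=(\alpha-\mu(\Omega))_++(\lambda(\Omega)-M)_+$, and let $k(z)$ be the level of a state $z$. Comparing $\mu-\lambda/2$ on $\Omega$ and on $\Omega_\theta$ gives
$$\mathcal L(\Omega)\ge\sum_{z\in\Omega_\theta\setminus\Omega}\frac{b_{k(z)}}{4d}. \tag{12}$$
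We may assume $\lambda(\widehat\Omega)\le2M$, since otherwise the empty set has a smaller loss. Let $\theta$ be uniformly distributed.

**Second moment bound.** Fix $i$ and the paths other than $\theta_i$. Let $\mathbb P_0$ be the law of $m$ cycles when all signs with index $i$ are fair, and let $\Lambda_\vartheta$ be the likelihood ratio of $\theta_i=\vartheta$ with respect to $\mathbb P_0$. If two paths agree exactly up to level $j$, then
$$\mathbb E_0[\Lambda_\vartheta\Lambda_{\vartheta'}]=\Big(1+\sum_{k\le j}\frac{4p_k\beta_k^2}d\Big)^m\le\exp\Big(\sum_{k\le j}2^{k-2}\Big)\le T_j^{1/8}.$$
For a node $v$ of level $k$, let $\bar\Lambda_v$ be the average of $\Lambda_\vartheta$ over the paths through $v$. Two independent such paths share their node of level $j>k$ with probability $T_k/T_j\le T_j^{-1/2}$. Hence
$$\mathbb E_0\bar\Lambda_v^2\le T_k^{1/8}+\sum_{j>k}T_j^{-3/8}\le2T_k^{1/8}.$$
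Let $I$ be any set of at most $T_k^{1/2}$ nodes of level $k$, chosen from the first $m$ cycles. By the Cauchy–Schwarz inequality,
$$\mathbb P(\theta_i\text{ meets }I)=\frac1{T_k}\sum_v\mathbb E_0\big[\bar\Lambda_v\mathbb I\{v\in I\}\big]\le\big(2T_k^{1/8}T_k^{-1/2}\big)^{1/2}\le\frac14. \tag{13}$$

**Counting the missed states.** Call a level good if $p_k\ge8T_k^{-1/2}$, and fix a good level $k$. For each of the $dM$ pairs $(i,s)$, let $I_{i,s}$ be the set of nodes $v$ of level $k$ with $(i,v,+1,s)\in\widehat\Omega$.

The volume constraint gives $\sum_{i,s}|I_{i,s}|\le2Md/p_k$. So at most a quarter of the pairs have $|I_{i,s}|>T_k^{1/2}$. By (1), $\mathbb P(l_n\ge m)\le1/4$. Apply (13) to the set that equals $I_{i,s}$ on $\{l_n<m,\ |I_{i,s}|\le T_k^{1/2}\}$ and is empty otherwise. This set is determined by the first $m$ cycles.

It follows that $\widehat\Omega$ misses, in expectation, at least a quarter of the level $k$ states of $\Omega_\theta$. Average the missed fractions over the good levels with weights proportional to $b_k$. The result lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. On that event, (12) gives
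$$\mathcal L(\widehat\Omega)\ge\frac M{32}\sum_{k\text{ good}}b_k. \tag{14}$$

**Comparison with $r$.** Put $u=1\wedge\sqrt{d/m}$, so that $up_k\le b_k\le u\sqrt{2^kp_k}$. Then $\sum_kb_k\ge u$, while the levels that are not good contribute at most $u\sum_k2^{(k+3)/2}T_k^{-1/4}\le u/2$. The good levels thus carry at least half of $\sum_kb_k$.

For $k<K$ put $a_k=\sqrt{d2^kq_k/m}$. By the choice of $K$, we have $a_k<q_k$ and $b_K=q_K$. If $p_k\ge q_k/4$, then $a_k\le4b_k$. Otherwise $q_{k+1}>3q_k/4$, which gives $a_k\le\sqrt{2/3}\,a_{k+1}$ when $k+1<K$, and $a_k\le\frac43b_K$ when $k+1=K$. Summing these inequalities,
$$r(m)\le q_K+\sum_{k<K}a_k\le C\sum_{k\le K}b_k.$$
Finally, $m\le9m_n$ implies $r(m)\ge r(m_n)/3$. Together with (14), this proves (ii) on average over $\theta$, and hence for some $\theta$. □

It remains to treat Harris chains without an atom. As in [4], assume a one-step minorization $\Pi(x,\cdot)\ge\eta Q_0$ on an accessible set $S$, where $\eta>0$ and $Q_0$ is a probability measure. Nummelin's splitting [15] tosses a coin with success probability $\eta$ at each visit to $S$, independently of the past, and the successes are regenerations. We start from a regeneration, so that $X_1\sim Q_0$.

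All the results above apply to the split chain, and $\mu$, $l_n$, $m_n$ now refer to it. Its regeneration times are not observed, but the estimator can be computed without them. Let $e_1,\dots,e_{k_n}$ be the counting measures of the excursions from $S$ completed by time $n$, and put
$$\widetilde\mu_n(\Omega)=\frac1{k_n}\sum_{k\le k_n}\big(e_k(\Omega)\wedge M\big).$$
This estimates $\mu_S=\eta\mu$, the invariant measure with $\mu_S(S)=1$.

**Theorem 5.** *Let $\Omega^*\in\mathcal G$ satisfy $\mu_S(\Omega^*)\ge\alpha$. Put*
$$J=\lceil\eta^{-1}\log(2m_n/\delta)\rceil,\qquad s=\eta^{-1}\sqrt{\log(2/\delta)/(2m)}.$$
*Let $\psi$ satisfy (8), and let $\varepsilon$ be defined as in Theorem 2 for the cap $MJ$. Solve (2) with $\widetilde\mu_n$ in place of $\widehat\mu^M_{l_n}$ and with tolerance $\psi'=\eta\psi+s\alpha$. Then, with probability at least $1-4\delta-m/m_n$, every solution satisfies*
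$$\lambda(\widehat\Omega_n)\le\lambda(\Omega^*)\qquad\text{and}\qquad\mu_S(\widehat\Omega_n)\ge\alpha-2\psi'-\eta\varepsilon-MJ/m.$$

*Proof.* We may assume $\psi'<\alpha$, since otherwise the claim is trivial. By Wald's identity and (1), each of the first $l_n+1$ cycles contains at most $J$ excursions, except with probability at most $2m_n(1-\eta)^J\le\delta$. In that case, on $\mathcal G$,
$$l_n\,\widehat\mu^M_{l_n}\le k_n\,\widetilde\mu_n\le l_n\,\widehat\mu^{MJ}_{l_n}+MJ.$$
Now $l_n$ is the number of successes among the first $k_n$ coins. By the inequalities of Hoeffding and Doob, $|l_n/k_n-\eta|\le\eta s$ on $\{l_n\ge m\}$, except with probability $\delta$.

Use the first half of (9) with cap $M$ and the second with cap $MJ$. Noting that $\varepsilon\ge0$, we obtain
$$\widetilde\mu_n(\Omega^*)\ge(1-s)(\alpha-\eta\psi)\ge\alpha-\psi',\qquad\widetilde\mu_n\le(1+s)(\mu_S+\eta\varepsilon)+MJ/m.$$
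The first inequality makes $\Omega^*$ feasible. The second, evaluated at $\widehat\Omega_n$, gives the bound on the mass. □

## Conclusion

A regenerative chain whose visits are capped at $M$ per set and per cycle overestimates masses no more than a Poisson sample of $M$ times smaller size. This holds for every countable class of sets. It removes the moment and entropy conditions from MV-set estimation with Markovian data, and it covers null recurrent chains on the whole state space. For VC classes with bounded visits, the cycle length affects the minimax rate only through the number of cycles and the law of $\log\tau$. When the visits are unbounded, Theorems 2, 3 and 5 give upper bounds whose optimality we have not established.
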